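# Efficient Inference Under Degenerate Two-way Clustering with Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling gives valid confidence intervals for the mean of a two-way clustered panel with a non-Gaussian limit, provided the panel is known to be degenerate. We determine how short an interval can be given this knowledge. We assume bounded outcomes, a noise variance bounded away from zero, and geometrically $\rho$-mixing time effects. The interaction between individual and time effects may have infinite rank and need not be smooth. We derive an explicit variance bound $V^*$ that no regular procedure can beat when the time effects form a reversible Markov chain. The bound does not depend on the serial correlation, and it can lie below the variance of the idiosyncratic noise. If the two sides $N$ and $T$ of the panel have the same order, a single estimator is asymptotically $N(0,V^*)$ at rate $\sqrt{NT}$ under every fixed law in the model. If they do not, every estimator misses the bound under some fixed law, by any prescribed factor once the model admits small enough noise variances.

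## 1 Introduction

The sample mean of a two-way clustered panel has a non-standard limit when its projections on the individual effect and on the time effect both vanish. Menzel (2021) shows that it then converges at rate $\sqrt{NT}$, to a law that involves products of normal variables. Chiang, Hansen and Sasaki (2024) introduce serially correlated time effects into two-way clustering, and Miao (2026) proves that subsampling remains valid in their framework even when the limit is not Gaussian. That method takes the convergence rate as given, so its non-Gaussian application presupposes that the panel is known to be degenerate.

Other recent work avoids this knowledge. Davezies, D'Haultfœuille and Guyonvarch (2025) and Hounyo and Lin (2026) construct tests that protect against degeneracy. Hounyo, Lin, Song and Wang (2026) bound the length of uniformly exact intervals, with the standard deviation of the sample mean as their benchmark.

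We ask how far the subsampling interval can be shortened by someone who does know that the panel is degenerate. The closest results come from factor models. With a fixed number of strong factors, the least squares method of Bai (2009) estimates a grand mean at rate $\sqrt{NT}$ with a normal limit, so the removal of a finite-rank interaction is not new. Freeman and Weidner (2023) and Freeman and Kristensen (2026) allow infinite rank for regression slopes under smoothness conditions. To our knowledge, neither the efficiency bound for the mean of a degenerate panel nor the conditions for attaining it have been determined.

This paper gives both, for bounded outcomes with noise variance bounded below and geometrically $\rho$-mixing time effects.

1. The bound $V^*$ is the smallest noise variance of a weighted mean whose weights are additive in the two effects and orthogonal to their interaction. It applies to all regular procedures when the time effects form a reversible Markov chain, such as an i.i.d. or Gaussian AR(1) sequence (Theorem 1).
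2. If $N$ and $T$ have the same order, one estimator attains $V^*$ under every fixed law. No condition on the rank, smoothness or spectral decay of the interaction is needed (Theorem 2).
3. For every other shape of panel, no estimator attains $V^*$ under every fixed law, once the model admits small enough noise variances (Theorem 3).

In a bounded version of the non-Gaussian design of Miao (2026), the efficient 95% interval is asymptotically about 170 to 440 times shorter than the subsampling interval.

Several ingredients are borrowed. Weights orthogonal to factor loadings appear in the zero-beta portfolio of Black (1972), and weights that balance both rows and columns appear in Arkhangelsky et al. (2021). We estimate conditional variances by spectral truncation, as in Chatterjee (2015), and refine the weights by an averaged stochastic gradient method of the kind studied by Bach and Moulines (2013). Ritov and Bickel (1990) showed in other models that information bounds can be unattainable. Our counterexample uses rare events in the manner of Bahadur and Savage (1956).

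Section 2 presents the bound, and Section 3 treats its attainability. Section 4 compares it with subsampling, and Section 5 concludes. Appendices A to C prove the theorems, and Appendix D contains the lemmas.

## 2 Efficiency Bound in Panel Data

### 2.1 Balanced Weights

We observe $X_{nt}=f(\alpha_n,\gamma_t,\varepsilon_{nt})$ for $n\le N$ and $t\le T$. The function $f$ is Borel, and its unobserved arguments take values in standard Borel spaces. Limits are taken along a fixed sequence of sizes with $N,T\to\infty$. The parameter is $\theta=\mathbb E[X_{nt}]$. Write
$$
X_{nt}=\theta+g(\alpha_n,\gamma_t)+\eta_{nt},\qquad \mathbb E[\eta_{nt}\mid\alpha_n,\gamma_t]=0,\qquad s(\alpha_n,\gamma_t)=\mathbb E[\eta_{nt}^2\mid\alpha_n,\gamma_t].
$$
We call $g$ the interaction and $\eta$ the noise. Let $\rho_\gamma(k)$ be the maximal correlation between square-integrable functions of $\{\gamma_t\}_{t\le0}$ and of $\{\gamma_t\}_{t\ge k}$. Fix a constant $M\ge1$.

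**Assumption 1** (i) The three families $\{\alpha_n\}$, $\{\gamma_t\}$, $\{\varepsilon_{nt}\}$ are independent of each other, and the first and third are i.i.d. (ii) The time effects are strictly stationary, with $\rho_\gamma(k)\le Me^{-k/M}$ for $k\ge1$. (iii) $|X_{nt}|\le M$ and $s\ge1/M$.

**Assumption 2** (Degeneracy) $\mathbb E[X_{nt}\mid\alpha_n]=\mathbb E[X_{nt}\mid\gamma_t]=\theta$.

Let $\mathcal P_M$ be the set of data generating processes, or laws, that satisfy both assumptions. Define an operator and its adjoint by
$$
(\mathcal Gv)(\alpha)=\mathbb E[g(\alpha,\gamma)v(\gamma)\mid\alpha],\qquad(\mathcal G^*u)(\gamma)=\mathbb E[g(\alpha,\gamma)u(\alpha)\mid\gamma].
$$
Call square-integrable weights $u(\alpha)$ and $v(\gamma)$ *balanced* if $\mathcal G^*u=0$ and $\mathcal Gv=0$. Assumption 2 says that constants are balanced. The bound is
$$
V^*=\min\Big\{\mathbb E\big[\{u(\alpha)+v(\gamma)\}^2s(\alpha,\gamma)\big]:\ u,v\text{ balanced},\ \mathbb Eu=\mathbb Ev=\tfrac12\Big\}.\tag{1}
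$$
Since $s\ge1/M$, the objective is strongly convex on a closed affine set. It therefore has a unique minimizer $(u^*,v^*)$, and we put $w^*=u^*+v^*$. The Cauchy–Schwarz inequality and the choice $u=v=1/2$ give
$$
1/\mathbb E[1/s]\le V^*\le\mathbb E[s].\tag{2}
$$
Only the marginal law of $\gamma_t$ enters (1).

The first-order conditions say that $sw^*$ is orthogonal to all balanced weights with mean zero. Applied to $u^*-1/2$ and $v^*-1/2$, they give $\mathbb E[sw^*]=V^*$. Hence
$$
p:=\mathbb E[sw^*\mid\alpha]-V^*\in(\ker\mathcal G^*)^\perp=\overline{\operatorname{ran}}\,\mathcal G,\qquad q:=\mathbb E[sw^*\mid\gamma]-V^*\in\overline{\operatorname{ran}}\,\mathcal G^*.\tag{3}
$$

### 2.2 Lower Bound

As usual, we exclude superefficiency by requiring stability under small perturbations. A *smooth path* through $P\in\mathcal P_M$ is a family $P_\delta\in\mathcal P_{M+1}$, defined for $\delta$ near zero, with $P_0=P$ and mean $\theta+\delta$. Its densities relative to $P$ must satisfy two conditions, with uniform remainders.

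- The laws of $\alpha_1$ and $\gamma_1$, and the law of $\gamma_t$ given $\gamma_1,\dots,\gamma_{t-1}$, have densities $1+O(\delta)$.
- The law of $X_{nt}$ given $(\alpha_n,\gamma_t)$ has density $1+\delta\dot\ell(\alpha_n,\gamma_t,X_{nt})+O(\delta^2)$, where $\dot\ell$ is bounded.

Put $\delta=h/\sqrt{NT}$. An estimator $\tilde\theta$ is *regular* at $P$ if $\sqrt{NT}(\tilde\theta-\theta-\delta)$ has the same limit law under $P_\delta$ for every smooth path and every $h\in\mathbb R$. An interval is *regular with level $1-\nu$* if its coverage has limit inferior at least $1-\nu$ along all these sequences. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\nu/2)$.

**Theorem 1** *Let $P\in\mathcal P_M$, and suppose that its time effects form a reversible Markov chain. Let $N,T\to\infty$ at any relative rate.*

*(a) The limit law of any estimator that is regular at $P$ is the convolution of $N(0,V^*)$ with a probability law.*

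*(b) If an interval $C_{NT}$ is regular at $P$ with level $1-\nu$, and its length satisfies $P(\sqrt{NT}\,|C_{NT}|\le2x)\to1$, then $x\ge z\sqrt{V^*}$.*

See Appendix A for the proof, which also covers procedures that observe the individual and time effects.

The form of (1) has a simple explanation. Degeneracy gives every row and every column the mean $\theta$, so rows and columns with little noise can receive more weight. An unbalanced weight, however, turns the interaction into a first-order effect and loses the rate $\sqrt{NT}$.

## 3 Efficient Estimation

### 3.1 Construction of the Estimator

**Assumption 3** $N/T$ is bounded away from zero and infinity.

Consistent estimates of $u^*(\alpha_n)$ are not enough. For the interaction to disappear from the limit, the imbalance $N^{-1}\sum_n\hat u_ng(\alpha_n,\gamma_t)$ in a new period must be $o_p(N^{-1/2})$. Even the true weights only achieve $O_p(N^{-1/2})$. We therefore estimate the weights first and rebalance them afterwards.

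Split the periods into two consecutive halves. The row weights for each half are computed from the other half, as follows. Let $m=\lfloor T/14\rfloor$ and cut the first $7m$ periods of that other half into seven runs of length $m$. Call the second, fourth and sixth runs $\mathcal T_1,\mathcal T_2,\mathcal T_3$. Let $\bar X$ be the mean over all individuals and the periods in $\mathcal T_1$, and define
$$
x_{nt}=X_{nt}-\bar X,\qquad x_t=(x_{nt})_{n\le N},\qquad S_{\mathcal B}=\frac1{|\mathcal B|}\sum_{t\in\mathcal B}x_tx_t^\top,\qquad A=I+N^{-3/4}S_{\mathcal T_1}.
$$
We write $\|u\|$ for the Euclidean norm and $\|u\|_A^2=u^\top Au$.

*Step 1 (pilot weights).* On $\mathcal T_1$, truncate the singular value decompositions of the matrices $(X_{nt})$ and $(X_{nt}^2)$ at rank $\lceil N^{1/4}\rceil$. Clip the entries of the first result to $[-M,M]$, square them, and subtract them from the second result. Clip the differences to $[1/M,M^2]$ and call them $\hat s_{nt}$. Let $(u_0,v_0)\in\mathbb R^N\times\mathbb R^m$ minimize
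$$
F(u,v)=\frac1{Nm}\sum_n\sum_{t\in\mathcal T_1}\hat s_{nt}(u_n+v_t)^2+N^{1/4}\operatorname{Pen}(u,v)
$$
over pairs of vectors that each have average $1/2$, where
$$
\operatorname{Pen}(u,v)=\frac1m\sum_{t\in\mathcal T_1}\Big(\frac1N\sum_nu_nx_{nt}\Big)^2+\frac1N\sum_n\Big(\frac1m\sum_{t\in\mathcal T_1}v_tx_{nt}\Big)^2.
$$
Let $\hat V$ and $\hat d$ be the averages of $\hat s_{nt}(u_{0n}+v_{0t})^2$ and of $\hat s_{nt}u_{0n}^2$ over the same cells.

*Step 2 (step size).* Put
$$
\hat\Psi(\lambda)=\frac1N\min_u\big\{\lambda^{-1}\|u-u_0\|_A^2+u^\top S_{\mathcal T_2}u\big\}-\hat d.
$$
Let $\hat\lambda$ be the smallest $\lambda\in[1/N,1]$ with $\hat\Psi(\lambda)\le\lambda$, and let $\hat\lambda=1$ if there is none.

*Step 3 (rebalancing).* Let $L=\lfloor N^{1/4}\rfloor$ and $B=\lfloor m/(2L)\rfloor$. Take $2B$ consecutive blocks of length $L$ in $\mathcal T_3$, and call every second one $\mathcal B_1,\dots,\mathcal B_B$. With $\Pi$ the radial projection onto $\{u:\|u\|_A\le N\}$, set
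$$
u_j=\Pi\Big(u_{j-1}-\frac{\hat\lambda}BA^{-1}S_{\mathcal B_j}u_{j-1}\Big),\qquad\hat u=\frac1B\sum_{j=0}^{B-1}u_j.
$$

Applying the same procedure to the transposed panel gives column weights $\hat v$ for each half of the individuals. Let $W_{nt}=\hat u_n+\hat v_t$, using the row weights for the half that contains $t$ and the column weights for the half that contains $n$. The estimator is
$$
\hat\theta^*=\sum_{n,t}W_{nt}X_{nt}\Big/\sum_{n,t}W_{nt}.
$$
It may be defined arbitrarily when the panel is too small or the denominator is zero. Any one of the four versions of $\hat V$ may be used below.

**Theorem 2** *Under Assumption 3, for every fixed $P\in\mathcal P_M$,*
$$
\sqrt{NT}(\hat\theta^*-\theta)=\frac1{\sqrt{NT}}\sum_{n,t}w^*(\alpha_n,\gamma_t)\eta_{nt}+o_p(1)\to_dN(0,V^*),\tag{4}
$$
*and $\hat V\to_pV^*$. The estimator $\hat\theta^*$ is regular at $P$. The interval $\hat\theta^*\pm z\sqrt{\hat V/(NT)}$ has limiting coverage $1-\nu$ and is regular with that level.*

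The proof is given in Appendix B. It does not require the time effects to be Markov, and the interval needs no estimate of a long-run variance.

### 3.2 Shape of the Panel

Roughly, $T$ periods can reduce the imbalance of row weights to $o_p(T^{-1/2})$, while efficiency requires $o_p(N^{-1/2})$. Row weights thus call for $N=O(T)$, and column weights for $T=O(N)$. The next theorem shows that no other method avoids these requirements.

**Theorem 3** *Suppose that Assumption 3 fails. For every $R\ge1$ there is an $M$ with the following property. For every sequence of estimators $\tilde\theta$, there is a fixed $P\in\mathcal P_M$ with i.i.d. time effects such that*
$$
\limsup P\Big(\sqrt{NT}\,|\tilde\theta-\theta|>R\sqrt{V^*(P)}\Big)\ge\frac13.
$$

Appendix C contains the proof. The law $P$ does not change with the sample size, so the obstruction applies to the pointwise notion of validity used for subsampling. By taking midpoints, no interval with limiting coverage 95% can have half-length at most $R\sqrt{V^*/(NT)}$, with probability tending to one, under every law in $\mathcal P_M$. Theorems 2 and 3, the latter with $R=2$, give the following equivalence.

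**Corollary 1** *Assumption 3 holds if and only if, for every $M$, some estimator satisfies $\sqrt{NT}(\tilde\theta-\theta)\to_dN(0,V^*(P))$ under every fixed $P\in\mathcal P_M$.*

## 4 Comparison with Subsampling

The quantile interval of Miao (2026) estimates two quantiles of the limit law $J$ of the normalized sample mean. Given the effects, that mean is asymptotically normal with variance $\mathbb E[s]$ around a random center. The limiting half-length of the interval, multiplied by $\sqrt{NT}$, is therefore at least $z\sqrt{\mathbb E[s]}$. Relative to $z\sqrt{V^*}$, it loses through the random center and through the use of equal weights. The first two examples show that each loss can be large.

**Example 1** (Non-separable heterogeneity) Miao (2026, Section 4.2) simulates $X_{nt}=15\alpha_n\gamma_t+0.1\varepsilon_{nt}$ with Gaussian components. For a bounded version with the same $J$, let $\alpha_n$ and $\varepsilon_{nt}$ be bounded with mean zero and variance one. Let $\gamma_t$ be a symmetric Markov chain on $\{-1,1\}$ with first autocorrelation $\rho$. Then $V^*=0.01$ by (2), while $J$ is the law of
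$$
15\sqrt{(1+\rho)/(1-\rho)}\,Z_1Z_2+0.1Z_3
$$
for independent standard normal $Z_i$. The 97.5% quantile of $Z_1Z_2$ is about 2.18. The table gives the limiting half-lengths of 95% intervals, multiplied by $\sqrt{NT}$. These are rounded asymptotic values, not simulation results.

| $\rho$ | 0 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| Subsampling | 33 | 42 | 57 | 87 |
| Efficient | 0.196 | 0.196 | 0.196 | 0.196 |
| Ratio | 170 | 220 | 290 | 440 |

**Example 2** (Weights in both dimensions) Let $\alpha_n=(\alpha_n',\alpha_n'')$ and $\gamma_t=(\gamma_t',\gamma_t'')$ have independent bounded components. Suppose that $\alpha_n',\gamma_t'$ have mean zero and that $\alpha_n'',\gamma_t''$ exceed a positive constant. With $\varepsilon_{nt}$ as above, let
$$
X_{nt}=\theta+\alpha_n'\gamma_t'+(\alpha_n''+\gamma_t'')^{-1/2}\varepsilon_{nt}.
$$
Here $1/s$ is a sum of balanced weights, so $V^*=1/\mathbb E[1/s]$. This can be an arbitrarily small fraction of $\mathbb E[s]$. Thus even an oracle who subtracts the interaction exactly and then averages can be far from efficient.

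**Example 3** (Binding balance constraint) Let $X_{nt}=\theta+c\,\alpha_n\gamma_t+\sigma(\alpha_n)\varepsilon_{nt}$, where $\alpha_n$ is a random sign and $\gamma_t,\varepsilon_{nt}$ are as in Example 1. If $c=0$, then $V^*=1/\mathbb E[1/s]$. If $c\ne0$, only constant row weights are balanced, and $V^*=\mathbb E[s]$. Both ends of (2) occur, and $V^*$ is discontinuous at $c=0$ when $\sigma(1)^2\ne\sigma(-1)^2$.

## 5 Conclusion and Discussion

Under Assumptions 1 to 3, knowledge of degeneracy is enough to remove both the non-Gaussian part of the limit and every first-order effect of serial correlation. The remaining variance $V^*$ cannot be improved by regular procedures when the time effects are a reversible Markov chain. Attaining it throughout every class $\mathcal P_M$ is possible exactly when $N$ and $T$ have the same order.

The results have three limitations. First, boundedness and geometric $\rho$-mixing are stronger than the conditions needed for subsampling. Assumption 2 is also stronger than knowledge of the rate alone, because a nonzero time projection can have zero long-run variance. Second, Theorem 2 concerns fixed laws and smooth local perturbations. We do not claim uniform coverage over $\mathcal P_M$, or any coverage when degeneracy fails. Third, the estimator was designed to admit a proof without conditions on the interaction, and we have not studied its finite-sample behavior.

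# Appendix

## A Proof of Theorem 1

*Local asymptotic normality.* Take any smooth path and let $\delta=h/\sqrt{NT}$. We compute the likelihood ratio $\Lambda_h$ of the panel together with its individual and time effects.

The factor contributed by the effects has mean one and second moment at most $(1+C\delta^2)^{N+T}\to1$. It therefore tends to one in probability. Given the effects, the cells are independent, and both $\dot\ell$ and the $O(\delta^2)$ remainder have conditional mean zero. A Taylor expansion, the law of large numbers of Appendix D.1 and the conditional Lindeberg theorem give, under $P$,
$$
\log\Lambda_h=h\Delta-\tfrac12h^2\mathcal I+o_p(1),\qquad\Delta=\frac1{\sqrt{NT}}\sum_{n,t}\dot\ell(\alpha_n,\gamma_t,X_{nt})\to_dN(0,\mathcal I),\tag{5}
$$
where $\mathcal I=\mathbb E[\dot\ell^2]$. In particular, the perturbed laws are contiguous to $P$. This step does not use the Markov property.

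We now construct smooth paths with $\mathcal I$ arbitrarily close to $1/V^*$.

*Perturbing the effects.* Take bounded mean-zero functions $a(\alpha)$ and $b_0(\gamma)$. Give $\alpha_n$ the density $1-\delta a$. Give the pair $(\gamma_1,\gamma_2)$ the density $1-\delta\{b_0(\gamma_1)+b_0(\gamma_2)\}$.

The new law of the pair is symmetric, so it defines a stationary reversible chain. If $\mathcal K$ is the original transition operator, the new marginal density is $1-\delta b$, with $b=(I+\mathcal K)b_0$. The new transition density is $1+O(\delta)$.

For a reversible chain, $\rho_\gamma(1)$ is the norm of the self-adjoint transition operator on mean-zero functions. Consequently $\rho_\gamma(k)=\rho_\gamma(1)^k$ and
$$
1-\rho_\gamma(1)=\inf_{\phi,\,\pm}\frac{\operatorname{Var}\{\phi(\gamma_1)\pm\phi(\gamma_2)\}}{2\operatorname{Var}\phi(\gamma_1)}.
$$
The first identity gives $\rho_\gamma(1)\le e^{-1/M}$ under $P$. The perturbation changes each variance in the second by a factor $1+O(\delta)$. The new chain therefore satisfies Assumption 1(ii) with $M+1$ for small $\delta$. Moreover, $I+\mathcal K$ is invertible on mean-zero functions, so the available functions $b$ are dense among them.

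*Perturbing the cells.* Let $\mathcal H_\delta$ denote double centering under the perturbed marginals:
$$
\mathcal H_\delta\phi=\phi-\mathbb E_\delta[\phi\mid\alpha]-\mathbb E_\delta[\phi\mid\gamma]+\mathbb E_\delta[\phi].
$$
Take a bounded $r(\alpha,\gamma)$ with $\mathcal H_0r=r$. Prescribe the conditional mean $\theta+\delta+\mathcal H_\delta(g+\delta r)$, which satisfies Assumption 2 exactly, with mean $\theta+\delta$.

We have $\mathbb E_\delta[g\mid\alpha]=-\delta\mathcal Gb$, $\mathbb E_\delta[g\mid\gamma]=-\delta\mathcal G^*a$ and $\mathbb E_\delta[g]=O(\delta^2)$. The change in the conditional mean is therefore, uniformly,
$$
\kappa_\delta=\delta\mu+O(\delta^2),\qquad\mu=1+\mathcal Gb+\mathcal G^*a+r.
$$
Produce this change by giving $X_{nt}$ the conditional density $1+\kappa_\delta\eta_{nt}/s$. This leaves the support unchanged and alters the conditional variance by $O(\delta)$. A conditional quantile transform writes the new cell as a Borel function of $\alpha_n$, $\gamma_t$ and a uniform variable. We have thus obtained a smooth path with $\dot\ell=\mu\eta/s$ and $\mathcal I=\mathbb E[\mu^2/s]$.

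*Choosing the direction.* Let $\mu^*=sw^*/V^*$. Then
$$
\mu^*=1+p/V^*+q/V^*+\mathcal H_0\mu^*.
$$
By (3), we can choose $b$ and $a$ so that $\mathcal Gb$ and $\mathcal G^*a$ approximate $p/V^*$ and $q/V^*$ in $L^2$. We obtain $r$ by applying $\mathcal H_0$ to a truncation of $\mu^*$. Hence $\mathcal I$ can be made arbitrarily close to $\mathbb E[\mu^{*2}/s]=1/V^*$.

*(a)* The convolution theorem of Hájek (1970) states that under (5) the limit law of a regular estimator has $N(0,1/\mathcal I)$ as a convolution factor. If $\varphi$ is the characteristic function of that limit law, then $\varphi(y)e^{y^2/(2\mathcal I)}$ is a characteristic function for each path above. By Lévy's continuity theorem, so is $\varphi(y)e^{y^2V^*/2}$.

*(b)* Fix one of these paths and $x'>x$. For $i=0,\dots,k$, let $Q_i$ be the law of the panel and its effects at $h_i=2x'i$. The events
$$
E_i=\big\{\theta+h_i/\sqrt{NT}\in C_{NT},\ \sqrt{NT}\,|C_{NT}|\le2x\big\}
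$$
are disjoint. Regularity and contiguity give $\liminf Q_i(E_i)\ge1-\nu$. With densities $f_i$ relative to a common measure,
$$
\sum_{i=0}^kQ_i(E_i)\le\int\max_if_i\le1+\sum_{i=1}^k\int(f_i-f_{i-1})_+.
$$
By (5), each total variation distance on the right tends to $2\Phi(x'\sqrt{\mathcal I})-1$. Divide by $k+1$ and let $k\to\infty$ to get $x'\sqrt{\mathcal I}\ge z$. Finally let $x'\downarrow x$ and $\mathcal I\to1/V^*$. ∎

## B Proof of Theorem 2

We use the notation and tools of Appendix D.1. Let $H$ be one half of the periods, and let $\hat u$ be its row weights. Then
$$
\sum_{t\in H}\sum_n\hat u_n(X_{nt}-\theta)-\sum_{t\in H}u^{*\top}\eta_t=\sum_{t\in H}\big\{\hat u^\top G_t+(\hat u-u^*)^\top\eta_t\big\}.
$$
At least $m$ periods separate $H$ from the data that determine $\hat u$, so we may treat $H$ as fresh. By Assumption 2, each summand on the right then has mean zero. Its second moment is at most $\hat u^\top\Sigma\hat u+M^2\|\hat u-u^*\|^2$, which is $o_p(N)$ by Lemma 4. By (6), the sum is $o_p(\sqrt{NT})$.

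The same argument applies to the other half and to the transposed panel. Lemma 4 also gives $(NT)^{-1}\sum_{n,t}W_{nt}\to_p1$. This proves the expansion in (4).

Given the effects, the summands in (4) are independent and centered, and their average variance tends to $V^*$ in probability. Lindeberg's condition holds because $\mathbb E[w^{*2}\eta^2]<\infty$. This gives the normal limit. Lemma 1 gives $\hat V\to_pV^*$.

For regularity, take a smooth path and put $\mu=\mathbb E[\eta\dot\ell\mid\alpha,\gamma]$. Under $P_\delta$ the conditional mean of a cell is $\theta+g+\delta\mu+O(\delta^2)$. Degeneracy of $P_\delta$ therefore gives
$$
\mathbb E_\delta[g+\delta\mu\mid\alpha]=\delta+O(\delta^2).
$$
Multiply by $u^*(\alpha)$ and integrate over the unperturbed law of $\alpha$. The term in $g$ vanishes because $u^*$ is balanced. Dividing by $\delta$ and letting $\delta\to0$ gives $\mathbb E[u^*\mu]=1/2$. In the same way $\mathbb E[v^*\mu]=1/2$.

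The sum in (4) and $\Delta$ in (5) are thus jointly asymptotically normal, with covariance $\mathbb E[w^*\mu]=1$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the limit in (4) is shifted by exactly $h$ under $P_{h/\sqrt{NT}}$. By contiguity, $\hat V$ remains consistent. Both regularity claims follow. ∎

## C Proof of Theorem 3

The laws below have i.i.d. effects in both dimensions, and (1) is symmetric in the two dimensions. After transposing if necessary, we may assume $\limsup N/T=\infty$. Choose $\sigma>0$ with $\sqrt3R\sigma<1/20$, and let $M=2/\sigma^2$.

*A family of laws.* Take numbers $\delta_j\ge0$, $j\ge1$, such that $\pi_j:=8\cdot4^j\delta_j/\sigma\le1/2$. Let $\alpha=(\omega,\zeta_1,\zeta_2,\dots)$ and $\gamma=(\xi_1,\xi_2,\dots)$ have independent coordinates. Here $\omega$ is Bernoulli$(1/2)$, the $\zeta_j$ are random signs, and $\xi_j$ is Bernoulli$(\pi_j)$. Set
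$$
\theta=\sum_j\delta_j,\qquad g=\sum_{j:\,\delta_j>0}\delta_j\,(2\omega-1-2^j\omega\zeta_j)\Big(\frac{\xi_j}{\pi_j}-1\Big).
$$
Then $0\le\theta\le\sigma/4$ and $|g|\le\sum_{j:\,\delta_j>0}2^{j+1}\delta_j/\pi_j\le\sigma/4$. Let a cell take the values $\pm\sigma$ if $\omega=1$ and $\pm1$ if $\omega=0$, with conditional mean $\theta+g$.

Both factors in each term of $g$ have mean zero, and $s\ge3\sigma^2/4$. The law therefore belongs to $\mathcal P_M$.

The weight $u=2\omega(1+\sum_i2^{-i}\zeta_i)$ has mean one. It is balanced, because for every $j$
$$
\mathbb E[u\,(2\omega-1-2^j\omega\zeta_j)]=\mathbb E\Big[\Big(1+\sum_i2^{-i}\zeta_i\Big)(1-2^j\zeta_j)\Big]=0.
$$
Using the pair $(u-1/2,\,1/2)$ in (1), every law in the family has $V^*\le2(1+\tfrac13)\sigma^2\le3\sigma^2$.

*Adding one term.* Fix $\delta_1,\dots,\delta_{j-1}$, and let $P^{j-1}$ be the law with all later coefficients zero. Let $P^j$ have in addition $\delta_j=1/(10\sqrt{NT})$. We claim that the two laws of the $N\times T$ panel are within total variation $1/8$ once $N$ and $N/T$ are large enough.

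Under $P^j$, the probability that $\xi_j=1$ in some period is at most $T\pi_j=O(\sqrt{T/N})$. Up to this error we may set $\xi_j=0$ in all periods. The conditional means then differ from those under $P^{j-1}$ by
$$
2\delta_j(1-\omega)+2^j\delta_j\,\omega\zeta_j.
$$
Condition on the remaining effects, except the signs $\zeta_j$. The rows are independent, and we bound the second moment of the likelihood ratio of each row under $P^{j-1}$.

For a two-point variable with variance $s$, the likelihood ratios for two mean shifts $a$ and $a'$ have expected product $1+aa'/s$. A row with $\omega=0$ therefore contributes at most $\exp(16T\delta_j^2/3)$. A row with $\omega=1$ contributes, after averaging over its sign,
$$
\frac12\prod_t(1+c_t)+\frac12\prod_t(1-c_t)\le\cosh\Big(\sum_tc_t\Big)=1+O(N^{-2}),
$$
where $0\le c_t\le4^{j+1}\delta_j^2/(3\sigma^2)$. The $\chi^2$ divergence for the whole panel is thus at most $e^{16/300}-1+o(1)$. Total variation is at most half the square root of this divergence, which is eventually below $0.12$. The claim follows.

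*Passing to one law.* Suppose that some estimator has limit superior below $1/3$ in the statement of the theorem, under every law in the family. Let $\theta^j$ be the mean under $P^j$, and put $N_0T_0=1$. Choose increasing sizes $(N_j,T_j)$ recursively, with $\delta_j=1/(10\sqrt{N_jT_j})$, so that at size $(N_j,T_j)$:

1. the event $E_j=\{\sqrt{N_jT_j}\,|\tilde\theta-\theta^{j-1}|\le\sqrt3R\sigma\}$ has probability at least $2/3$ under $P^{j-1}$;
2. the panel laws under $P^{j-1}$ and $P^j$ are within total variation $1/8$;
3. $\pi_j\le2^{-j}/(16N_{j-1}T_{j-1})$.

Let $P^\infty$ be the law with all these coefficients, and let $\theta^\infty$ be its mean. Compare it with $P^j$ at size $(N_j,T_j)$. Some $\xi_i$ with $i>j$ equals one in the sample with probability at most $T_j\sum_{i>j}\pi_i$. Otherwise each conditional mean changes by at most $\sum_{i>j}2^i\delta_i$, so each cell's law changes by at most $\sum_{i>j}\pi_i$ in total variation. The distance between the two panel laws is therefore at most $2N_jT_j\sum_{i>j}\pi_i\le1/8$.

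It follows that $P^\infty(E_j)\ge2/3-1/4>1/3$ for every $j$. On $E_j$, since $\theta^\infty\ge\theta^{j-1}+\delta_j$,
$$
\sqrt{N_jT_j}\,(\theta^\infty-\tilde\theta)\ge\frac1{10}-\sqrt3R\sigma>\sqrt3R\sigma\ge R\sqrt{V^*(P^\infty)}.
$$
This contradicts the supposition at the law $P^\infty$. ∎

## D Technical Lemmas and Proofs

### D.1 Notation and Basic Bounds

The lemmas use Assumptions 1 to 3, except that $\{\alpha_n\}$ need only be stationary with the same mixing bound as $\{\gamma_t\}$. They therefore apply to the transposed panel as well. Constants $C$ may depend on the law and on the bounds for $N/T$.

Let $\boldsymbol\alpha=(\alpha_n)_{n\le N}$, and write $u^*$ also for the vector $(u^*(\alpha_n))_{n\le N}$. Define
$$
G_t=(g(\alpha_n,\gamma_t))_{n\le N},\qquad\eta_t=(\eta_{nt})_{n\le N},\qquad\Sigma=\mathbb E[G_tG_t^\top\mid\boldsymbol\alpha],\qquad d=\mathbb E[su^{*2}].
$$

*Variance bound.* Let $\{Y_t\}$ be stationary with the mixing bound of Assumption 1, and let $\phi$ take values in a separable Hilbert space. Summing covariances coordinate by coordinate gives
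$$
\mathbb E\Big\|\sum_{t=1}^k\{\phi(Y_t)-\mathbb E\phi(Y_t)\}\Big\|^2\le Ck\,\mathbb E\|\phi(Y_1)\|^2.\tag{6}
$$
Attaching independent i.i.d. variables to a sequence does not increase its $\rho$-mixing coefficients. Thus (6) applies to the columns of the panel given $\boldsymbol\alpha$, and to the rows given the time effects. Applying it in both directions and truncating gives a law of large numbers: averages of an integrable function of $(\alpha_n,\gamma_t,X_{nt})$ converge in $L^1$ as both sides of the rectangle grow.

*Fresh periods.* Let $Y$ and $Z$ be vectors determined by $\boldsymbol\alpha$ and by the periods on opposite sides of a gap of length at least $L$. Suppose that their dimensions and entries are bounded by $N^C$. Let $Q$ be a polynomial of bounded degree with coefficients bounded by $N^C$. Given $\boldsymbol\alpha$, let $Z'$ be a copy of $Z$ that is independent of $Y$. The mixing bound, applied to each monomial, gives
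$$
|\mathbb EQ(Y,Z)-\mathbb EQ(Y,Z')|\le N^{C'}e^{-L/M}=O(N^{-10}).\tag{7}
$$
We call this replacement *treating the periods of $Z$ as fresh*, and write $\mathbb E^\circ$ for expectation over $Z'$ alone. If $Y$ satisfies bounds only in probability, we first multiply by the indicator of an event, determined on the side of $Y$, on which they hold with deterministic constants.

*Covariance matrices.* Put $\bar e=\bar X-\theta$, so that $x_t=G_t+\eta_t-\bar e\mathbf 1$. Assumption 2 and (6), used in both directions, give $\bar e=O_p(1/N)$. For a fresh period,
$$
\mathbb E^\circ[x_tx_t^\top]=S:=\Sigma+D,\qquad D=\operatorname{diag}\big(\mathbb E[s\mid\alpha_n]\big)+\bar e^2\mathbf 1\mathbf 1^\top\succeq0.
$$
Since $\|x_t\|^2\le4M^2N$, (6) shows that a fresh block $\mathcal B$ satisfies
$$
\mathbb E^\circ\|(S_{\mathcal B}-S)u\|^2\le\frac{CN}{|\mathcal B|}\,u^\top Su.\tag{8}
$$
Now apply (6) to $(G_t+\eta_t)(G_t+\eta_t)^\top$ in the Frobenius norm. Together with $\bar e=O_p(1/N)$, this gives $\|S_{\mathcal T_1}-S\|_F=O_p(N^{1/2})$. Hence, with probability tending to one,
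$$
D\preceq CI,\qquad S\preceq N^{3/4}A,\qquad I\preceq A\preceq CI+N^{-3/4}\Sigma.\tag{9}
$$

### D.2 Lemma 1

**Lemma 1** *$\|u_0-u^*\|_A^2=o_p(N)$ and $\|u_0\|_A^2/N\to_p\mathbb E[u^{*2}]$. Moreover, $\hat V\to_pV^*$ and $\hat d\to_pd$.*

*Proof.* Write $\operatorname{ave}$ for the average over $n\le N$ and $t\in\mathcal T_1$.

*The variances.* Write either matrix in Step 1 as $Y=\Theta+E$, where $\Theta$ is its mean given the effects. Let $\hat Y$ be its truncation at rank $K=\lceil N^{1/4}\rceil$. For any $\Theta_K$ of rank at most $K$, expanding $\|Y-\hat Y\|_F^2\le\|Y-\Theta_K\|_F^2$ gives
$$
\|\hat Y-\Theta_K\|_F\le2\|\Theta-\Theta_K\|_F+2\sqrt{2K}\,\|E\|_{\rm op}.
$$
Finite-rank kernels are dense in $L^2$, so $\Theta_K$ can be chosen to make the first term $o_p(N)$. Given the effects, the entries of $E$ are bounded, independent and centered. Thus $\mathbb E\|E\|_{\rm op}^4\le\mathbb E\operatorname{tr}\{(EE^\top)^2\}=O(N^3)$, and the second term is $O_p(N^{7/8})$.

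Hence $\operatorname{ave}(\hat s-s)^2\to_p0$. Since $\hat s$ and $s$ are bounded, truncation of the weights also gives
$$
\operatorname{ave}\big\{|\hat s-s|\,(w^{*2}+u^{*2})\big\}\to_p0.\tag{10}
$$

*The weights.* Let $a=u_0-u^*$ and $b=v_0-(v^*(\gamma_t))_{t\in\mathcal T_1}$, and put $r^2=\|a\|^2/N+\|b\|^2/m$. The averages $\bar a$ and $\bar b$ are $o_p(1)$, by the constraints in Step 1.

By balance and (6), both $\operatorname{Pen}(u^*,v^*)$ and $\operatorname{Pen}(\mathbf 1,\mathbf 1)$ are $O_p(1/N)$. Comparison with the feasible pair $(u^*+\bar a\mathbf 1,\,v^*+\bar b\mathbf 1)$ gives $F(u_0,v_0)\le V^*+o_p(1)$. We also have
$$
\operatorname{ave}\{\hat s(a+b)^2\}\ge\frac{r^2+2\bar a\bar b}M,\qquad\operatorname{Pen}(u_0,v_0)\ge\tfrac12\operatorname{Pen}(a,b)-\operatorname{Pen}(u^*,v^*).
$$
Expanding $F(u_0,v_0)$ around $w^*$ therefore yields
$$
\frac{r^2}M+\frac{N^{1/4}}2\operatorname{Pen}(a,b)\le2\big|\operatorname{ave}\{\hat sw^*(a+b)\}\big|+o_p(1).\tag{11}
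$$

Fix $\epsilon>0$. By (3), there is a bounded function $k(\gamma)$ with $\|p-\mathcal Gk\|_{L^2}\le\epsilon$. By (6) and (10), the two vectors with entries
$$
\frac1m\sum_{t\in\mathcal T_1}\hat s_{nt}w^*(\alpha_n,\gamma_t)\qquad\text{and}\qquad V^*+\frac1m\sum_{t\in\mathcal T_1}x_{nt}k(\gamma_t)
$$
differ by at most $\epsilon+o_p(1)$ in root mean square over $n$. The Cauchy–Schwarz inequality gives
$$
|\operatorname{ave}(\hat sw^*a)|\le V^*|\bar a|+\{\epsilon+o_p(1)\}r+\|k\|_\infty\operatorname{Pen}(a,b)^{1/2}.
$$
The same argument with $q$ bounds the term in $b$. The right side of (11) is thus at most
$$
\{4\epsilon+o_p(1)\}r+C_\epsilon\operatorname{Pen}(a,b)^{1/2}+o_p(1).
$$
Young's inequality now gives
$$
\frac{r^2}{2M}+\frac{N^{1/4}}4\operatorname{Pen}(a,b)\le8M\epsilon^2+C_\epsilon^2N^{-1/4}+o_p(1).
$$
Since $\epsilon$ is arbitrary, the left side is $o_p(1)$. The first two claims follow from the identity $\|u\|_A^2/N=\|u\|^2/N+N^{1/4}\operatorname{Pen}(u,0)$. The last two follow from $r\to_p0$ and (10). ∎

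### D.3 Lemma 2

**Lemma 2** *There is a vector $u^\circ$, determined by $\boldsymbol\alpha$, such that $\|u^\circ-u^*\|_A^2+u^{\circ\top}\Sigma u^\circ=o_p(N)$.*

*Proof.* For every $u\in\mathbb R^N$, $u^\top\Sigma u$ is the squared norm of $\sum_nu_ng(\alpha_n,\cdot)$ in $L^2(\gamma)$. Let
$$
\Xi=N^{-1/2}\sum_nu^*(\alpha_n)g(\alpha_n,\cdot).
$$
Its summands have mean zero because $u^*$ is balanced. By (6), $u^{*\top}\Sigma u^*/N=\|\Xi\|^2=O_p(1)$.

Let $g=\sum_kc_k\phi_k(\alpha)\psi_k(\gamma)$ be the singular value expansion, with $c_k>0$. Fix $K$, not exceeding the rank, and let $\Pi_K$ project onto $\psi_1,\dots,\psi_K$. Define
$$
u_n^K=u^*(\alpha_n)-N^{-1/2}\sum_{k\le K}c_k^{-1}\langle\Xi,\psi_k\rangle\phi_k(\alpha_n).
$$
Then $\|u^K-u^*\|=O_p(1)$. Since $N^{-1}\sum_n\phi_k(\alpha_n)g(\alpha_n,\cdot)\to_pc_k\psi_k$,
$$
N^{-1/2}\sum_nu_n^Kg(\alpha_n,\cdot)=(I-\Pi_K)\Xi+o_p(1).
$$
By (6),
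$$
\mathbb E\|(I-\Pi_K)\Xi\|^2\le C\,\mathbb E\big[u^*(\alpha)^2\|(I-\Pi_K)g(\alpha,\cdot)\|^2\big].
$$
By dominated convergence, this tends to zero as $K$ increases to the rank of $g$.

It follows that $\min_u\{\|u-u^*\|^2+u^\top\Sigma u\}=o_p(N)$. Let $u^\circ$ be the minimizer. The last bound in (9), together with $u^{*\top}\Sigma u^*=O_p(N)$, gives the claim in the $A$-norm. ∎

### D.4 Lemma 3

Define
$$
\Psi(\lambda)=\frac1N\min_u\big\{\lambda^{-1}\|u-u_0\|_A^2+u^\top\Sigma u\big\},
$$
and call the minimizer $u(\lambda)$. Both $\Psi$ and $\hat\Psi$ are continuous and nonincreasing.

**Lemma 3** *$\hat\lambda\to_p0$ and $\Psi(\hat\lambda)\to_p0$.*

*Proof.* Let $u$ be determined by $\boldsymbol\alpha$ and the periods in $\mathcal T_1$, with $\|u-u^*\|^2=o_p(N)$ and $u^\top\Sigma u=O_p(N)$. We first show that
$$
\|(S_{\mathcal T_2}-\Sigma)u\|^2=O_p(N),\qquad u^\top S_{\mathcal T_2}u=u^\top\Sigma u+Nd+o_p(N).\tag{12}
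$$
Treat $\mathcal T_2$ as fresh. The first bound follows from (8) and (9), because $N/m$ is bounded. For the second, write
$$
x_t^\top u=y_t+G_t^\top u^\circ-\bar e\mathbf 1^\top u,\qquad y_t=G_t^\top(u-u^\circ)+\eta_t^\top u.
$$
By Lemma 2 and $\bar e=O_p(1/N)$, the last two terms of $x_t^\top u$ have mean square $o_p(N)$ over $\mathcal T_2$. Lemma 2 also gives $\mathbb E^\circ y_t^2=u^\top\Sigma u+Nd+o_p(N)$ and
$$
\mathbb E^\circ y_t^4\le CN\|u-u^\circ\|^2\,(u-u^\circ)^\top\Sigma(u-u^\circ)+C\|u\|^4=o_p(N^3).
$$
By (6), the average of $y_t^2$ over $\mathcal T_2$ has variance $o_p(N^2)$ under $\mathbb E^\circ$. This proves (12).

Fix $\lambda\in(0,1)$ and insert $u^\circ$ in both minimizations. Lemmas 1 and 2 and (12) give $\Psi(\lambda)=o_p(1)$ and $\hat\Psi(\lambda)\le o_p(1)$. Hence $\hat\lambda\to_p0$.

Next fix $\epsilon>0$. Let $\lambda_*$ be the largest $\lambda\in[1/N,1]$ with $\Psi(\lambda)\ge\epsilon$, and let $\lambda_*=1/N$ if there is none. Then $\lambda_*\to_p0$, and continuity gives $\Psi(\lambda_*)\le\epsilon$ whenever $\lambda_*<1$. Therefore (12) applies to $u=u(\lambda_*)$.

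This vector satisfies $\lambda_*^{-1}A(u-u_0)+\Sigma u=0$. Moving from $u$ to $u+a$ thus changes the objective in $\hat\Psi(\lambda_*)$ by
$$
2a^\top(S_{\mathcal T_2}-\Sigma)u+\lambda_*^{-1}\|a\|_A^2+a^\top S_{\mathcal T_2}a\ \ge\ -\lambda_*\|(S_{\mathcal T_2}-\Sigma)u\|^2.
$$
The right side is $o_p(N)$. With (12) and $\hat d\to_pd$, we obtain $\hat\Psi(\lambda_*)\ge\Psi(\lambda_*)-o_p(1)$.

On the event $\{\Psi(\hat\lambda)\ge\epsilon,\ \hat\lambda<1\}$ we have $\hat\lambda\le\lambda_*$ and $\Psi(\lambda_*)\ge\epsilon$, so
$$
\hat\lambda\ge\hat\Psi(\hat\lambda)\ge\hat\Psi(\lambda_*)\ge\epsilon-o_p(1).
$$
Since $\hat\lambda\to_p0$, the probability of that event tends to zero. ∎

### D.5 Lemma 4

**Lemma 4** *$\|\hat u-u^*\|^2+\hat u^\top\Sigma\hat u=o_p(N)$.*

*Proof.* By Lemmas 1 and 3, there are constants $\epsilon_N\to0$ such that the event
$$
\mathcal E=\big\{\hat\lambda\le\epsilon_N,\ \Psi(\hat\lambda)\le\epsilon_N,\ \|u_0\|_A^2\le CN,\ \text{and (9) holds}\big\}
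$$
has probability tending to one. It is determined by $\boldsymbol\alpha$ and the periods in $\mathcal T_1\cup\mathcal T_2$. Put $u^\dagger=u(\hat\lambda)$. On $\mathcal E$,
$$
\|u^\dagger-u_0\|_A^2\le\hat\lambda\epsilon_NN,\qquad u^{\dagger\top}\Sigma u^\dagger\le\epsilon_NN,\qquad\|u^\dagger\|_A^2\le CN.
$$
For large $N$, the projection $\Pi$ therefore does not increase the $A$-distance to $u^\dagger$. With $u=u_{j-1}$ and $r=u-u^\dagger$,
$$
\|u_j-u^\dagger\|_A^2\le\|r\|_A^2-\frac{2\hat\lambda}B\,r^\top S_{\mathcal B_j}u+\frac{\hat\lambda^2}{B^2}\|S_{\mathcal B_j}u\|_{A^{-1}}^2.\tag{13}
$$

Treat $\mathcal B_j$ as fresh. This is allowed because $\|u_j\|\le N$ and $1/\hat\lambda\le N$ on $\mathcal E$. Assumption 3 gives $N^{3/4}+N/L\le CB$. By (8) and (9),
$$
\mathbb E^\circ\|S_{\mathcal B_j}u\|_{A^{-1}}^2\le u^\top SA^{-1}Su+\frac{CN}L\,u^\top Su\le CB\,u^\top Su\le CB\big(u^\top\Sigma u+\|r\|^2+N\big).
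$$
For the middle term of (13), $\mathbb E^\circ S_{\mathcal B_j}=\Sigma+D$, and
$$
2r^\top\Sigma u\ge u^\top\Sigma u-\epsilon_NN,\qquad2r^\top Du\ge2r^\top Du^\dagger\ge-\hat\lambda^{-1}\|r\|^2-C\hat\lambda N.
$$
Since $\hat\lambda\le\epsilon_N$, for large $N$ the right side of (13) has $\mathbb E^\circ$-expectation at most
$$
\Big(1+\frac2B\Big)\|r\|_A^2-\frac{\hat\lambda}{2B}\,u^\top\Sigma u+\frac{C\hat\lambda\epsilon_NN}B.
$$

Define
$$
a_j=\mathbb E\Big[\mathbb 1_{\mathcal E}\frac{\|u_j-u^\dagger\|_A^2}{\hat\lambda N}\Big],\qquad b_j=\mathbb E\Big[\mathbb 1_{\mathcal E}\frac{u_j^\top\Sigma u_j}N\Big].
$$
Multiply (13) by $\mathbb 1_{\mathcal E}/(\hat\lambda N)$, take expectations and use (7). This gives
$$
a_j\le\Big(1+\frac2B\Big)a_{j-1}-\frac{b_{j-1}}{2B}+\frac{C\epsilon_N}B+O(N^{-10}),\qquad a_0\le\epsilon_N.
$$
Dropping the negative term and iterating gives $\max_{j\le B}a_j\to0$. Summing the recursion then gives $B^{-1}\sum_{j<B}b_j\to0$.

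By convexity, both $\|\hat u-u^\dagger\|^2$ and $\hat u^\top\Sigma\hat u$ are $o_p(N)$. Finally, $\|u^\dagger-u^*\|^2=o_p(N)$ by Lemma 1 and the bound on $\|u^\dagger-u_0\|_A$. ∎
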